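\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{LL}{Lemma}
\newtheorem{TT}{Theorem}
\newtheorem{PP}{Proposition}

\newcommand{\C}{{\cal C}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\dH}{d_\mathrm{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\zfld}{\mathbb{Z}}
\newcommand{\xpct}{\mathbf{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\RGV}{R_\mathrm{GV}}
\newcommand{\SGV}{S_\mathrm{GV}}
\newcommand{\SJ}{S_\mathrm{J}}
\newcommand{\eof}{\hspace*{\fill}~\(\Box\)\par\medskip}

\begin{document}

\title{\Large\bf Binary codes of small constant weight approach the Johnson bound
and exceed the Gilbert--Varshamov bound at almost all distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.2cm}

\begin{abstract}
\footnotesize
Let \(S(\omega,\delta)\) be the largest asymptotic rate, in natural logarithms, of binary codes with
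length \(n\), constant weight \(\omega n\), and minimum distance at least \(2\delta\omega n\).
It lies between the Gilbert--Varshamov bound \(\SGV\) and the Johnson bound \(\SJ\),
which is the rate that a Steiner system would have.
For fixed \(\delta\) and \(\omega\to0\), both \(\SGV\) and the algebraic geometry bound of
Ericson and Zinoviev fall short of \(\SJ\) by a fraction of order \(1/\log(1/\omega)\).
For \(q\)-ary codes, Liang showed that the corresponding gap has algebraic rather than
logarithmic order in \(q\).

In this paper, we prove that the same holds for binary codes of small constant weight.
For all sufficiently small \(\omega\) and all \(0<\delta<1-\omega\),
\[
\delta^2\omega^2\log(1/\omega)\;\leq\;\SJ(\omega,\delta)-S(\omega,\delta)
\;\leq\;10\,\omega^{5/4}\sqrt{\log(1/\omega)},
\]
which determines the first two terms of \(S(\omega,\delta)\) as \(\omega\to0\).
In finite form, whenever \(k<w=o(n)\) and \(w\to\infty\), there is a partial Steiner system with
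\(e^{-o(w)}\binom{n}{k}/\binom{w}{k}\) blocks.
We also show that, for all sufficiently small \(\omega\), the strict inequality \(S>\SGV\) holds
on the whole interval
\[
\exp(-\omega^{-1/4}/20)\;\leq\;\delta\;\leq\;1-8\sqrt{\omega}.
\]
The methods have two further consequences.
If the binary Gilbert--Varshamov bound is exact at all small relative distances,
then Liang's growth exponent satisfies \(\eta(\delta)\leq1/2\).
Unconditionally, the \(q\)-ary Gilbert--Varshamov bound is exceeded at some relative distance
for each \(41\leq q\leq45\), and by linear codes for \(q=125\).
\end{abstract}


\section{Introduction}
\label{sec:introduction}

A \(q\)-ary code of length \(n\) is a subset of \(\zfld_q^n\), and \(\dH\) denotes the Hamming distance.
We write \(R_q(\delta)\) for the upper limit of \(\frac1n\log_q|\C|\), where \(\C\) is a largest
\(q\)-ary code of length \(n\) with minimum distance at least \(\delta n\).
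Logarithms without a subscript are natural, and \(h(x)=-x\log x-(1-x)\log(1-x)\).
For \(0<\delta<1-q^{-1}\), the Gilbert--Varshamov bound \cite{gilbert}, \cite{varshamov}
and the Singleton bound give
\[
\RGV(\delta,q)=1-\delta\log_q(q-1)-\frac{h(\delta)}{\log q}\;\leq\;R_q(\delta)\;\leq\;1-\delta .
\]
The two sides differ by a quantity of order \(1/\log q\).

Let \(A(q)\) be Ihara's constant, the upper limit of the number of rational places divided by the genus
for function fields over \(\FF_q\) of growing genus.
Goppa codes give \(R_q(\delta)\geq1-\delta-1/A(q)\), and \(A(q)=\sqrt q-1\) when \(q\) is a square
\cite{ihara}, \cite{tvz}, \cite[Chapter~7]{stichtenoth}.
In this way Tsfasman, Vl\u{a}du\c{t}, and Zink exceeded the Gilbert--Varshamov bound,
and Zinoviev and Litsyn \cite{zl} carried the improvement, at suitable distances, to all \(q\geq46\).
With Lenstra's codes from number fields \cite{lenstra}, Liang \cite{liang} proved that the gap to the
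Singleton bound has algebraic order for {\em all} large integers \(q\). His exponent
\[
\eta(\delta)=\liminf_{q\to\infty}\frac{-\log(1-\delta-R_q(\delta))}{\log q}
\]
satisfies \(1/6\leq\eta(\delta)\leq1\).

For unrestricted binary codes, the known improvements of the Gilbert--Varshamov bound gain only
polynomial factors (see \cite{saglam} and its references).
There is, however, a classical binary problem with a parameter that plays the part of \(q\).
Let \(A(n,d,w)\) be the maximum size of a binary code with length \(n\), constant weight \(w\),
and minimum distance at least~\(d\). For \(0<\omega\leq1/4\) and \(0<\delta<1-\omega\), we put
\[
S(\omega,\delta)=\limsup_{n\to\infty}\frac1n\log A(n,2\delta\omega n,\lfloor\omega n\rfloor).
\]
The supports of such a code form a {\em partial Steiner system}.
Precisely,
\[
M(n,w,k)=A(n,2(w-k+1),w)
\]
is the maximum number of \(w\)-subsets of an \(n\)-set, called blocks, no two of which share \(k\) points.
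Counting \(k\)-subsets gives the Johnson bound \cite{johnson}
\begin{equation}
M(n,w,k)\leq\binom nk\Big/\binom wk=\binom nw\Big/\binom{n-k}{w-k},
\label{eqn:johnson}
\end{equation}
with equality exactly for Steiner systems.
Together with Gilbert's greedy argument, it yields \(\SGV\leq S\leq\SJ\), where
\begin{align*}
\SGV(\omega,\delta)&=h(\omega)-\omega h(\delta)-(1-\omega)\,h\Big(\frac{\delta\omega}{1-\omega}\Big),\\
\SJ(\omega,\delta)&=h((1-\delta)\omega)-\omega h(\delta).
\end{align*}
For fixed \(\delta\) and \(\omega\to0\), both are asymptotic to \((1-\delta)\omega\log(1/\omega)\),
and their difference is \(\omega h(\delta)+O(\omega^2)\).
So the relative gap is again logarithmic.

We recall the constructions that are known to do better than \(\SGV\).
When \(w\) and \(k\) are fixed, (\ref{eqn:johnson}) is asymptotically attained by R\"odl's theorem \cite{rodl},
and exactly attained for large admissible \(n\) by Keevash's theorem \cite{keevash}.
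These results do not apply when \(w\) is proportional to \(n\).
The construction of Graham and Sloane \cite{gs} misses (\ref{eqn:johnson}) by a factor of about \((w-k)!\).
It has been extended to algebraic curves \cite{xingling} and to general \(q\)-ary codes \cite{cxy}.
The closest earlier work is that of Ericson and Zinoviev \cite{ez}.
Following Kautz and Singleton \cite{ks}, they replaced each symbol of an algebraic geometry code
by a unit vector and obtained
\begin{equation}
S(\omega,\delta)\geq\omega\Big(1-\delta-\frac1{\sqrt Q-1}\Big)\log Q
\label{eqn:EZ}
\end{equation}
for \(\omega=1/Q\), where \(Q\) is a square prime power.
By appending zeros, (\ref{eqn:EZ}) holds for all \(\omega\leq1/Q\).
As \(\omega\to0\), this bound misses \(\SJ\) by at least
\(\omega(1-\delta+\delta\log\delta)+o(\omega)\).
In particular, it is eventually weaker than \(\SGV\) for each fixed \(\delta\leq0.19\).
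A recent account of asymptotic bounds for constant-weight codes is given in \cite{abcr}.
We know of no earlier lower bound that comes within \(o(\omega)\) of \(\SJ\) for any fixed \(\delta\in(0,1)\).


\subsection{Main results in this paper}

In the first three theorems, \(\omega_0>0\) is a sufficiently small absolute constant,
which we do not try to optimize.
The first theorem is uniform in \(n\), \(w\), and \(k\).

\begin{TT}
Let \(1\leq k<w\leq\omega_0n\) be integers and \(\omega=w/n\). Then
\[
M(n,w,k)\geq\frac1{\sqrt{8w}}\,
\exp\Big(-10\,w\,\omega^{1/4}\sqrt{\log(1/\omega)}\Big)\binom nk\Big/\binom wk .
\]
\label{thrm:packing}
\end{TT}

Thus the Johnson bound is attained up to a factor \(e^{o(w)}\) whenever \(w\to\infty\) and \(w=o(n)\).
The left-hand inequality of the next theorem, which follows from a classical argument of Johnson,
shows that the condition \(w=o(n)\) cannot be dropped.

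\begin{TT}
For \(0<\omega\leq\omega_0\) and \(0<\delta<1-\omega\), we have
\[
\delta^2\omega^2\log(1/\omega)\leq\SJ(\omega,\delta)-S(\omega,\delta)
\leq10\,\omega^{5/4}\sqrt{\log(1/\omega)} .
\]
In particular, uniformly in \(\delta\),
\[
S(\omega,\delta)=(1-\delta)\,\omega\log\frac1\omega+(1-\delta+\delta\log\delta)\,\omega
+O\Big(\omega^{5/4}\sqrt{\log(1/\omega)}\Big).
\]
\label{thrm:rate}
\end{TT}

So the relative gap has algebraic order, and the analogue of Liang's exponent lies in \([1/4,1]\).
Theorem~\ref{thrm:rate} improves on \(\SGV\) at each fixed \(\delta\) once \(\omega\) is small enough,
but it gives no improvement for \(\delta\) much smaller than \(\omega^{1/4}\).
A different construction reaches distances that are exponentially small in a power of \(1/\omega\).

\begin{TT}
For \(0<\omega\leq\omega_0\), we have \(S(\omega,\delta)>\SGV(\omega,\delta)\) whenever
\[
\exp(-\omega^{-1/4}/20)\leq\delta\leq1-8\sqrt\omega .
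\]
\label{thrm:range}
\end{TT}

For comparison, algebraic geometry codes with alphabet restriction exceed the \(q\)-ary
Gilbert--Varshamov bound only for \(\delta\geq q^{-1+o(1)}\).

The passage from \(q\)-ary to binary codes that underlies Theorem~\ref{thrm:packing}
also bears on \(\eta(\delta)\). The following result is conditional.

\begin{TT}
Let \(q\geq16\) be an integer and \(\xi=1/(\sqrt q+1)\). If \(R_2(\xi)=\RGV(\xi,2)\), then
\[
1-\delta-R_q(\delta)\geq\frac{\min(\delta,1-\delta)}{\sqrt q\,\log q}
\qquad\mbox{for all }0<\delta<1 .
\]
\label{thrm:eta}
\end{TT}

Hence, if the binary Gilbert--Varshamov bound is exact at all small distances, then \(\eta(\delta)\leq1/2\).
In that case, for fixed \(\delta\) and square prime powers \(q\), the gap \(1/(\sqrt q-1)\) of algebraic
geometry codes is optimal among all codes up to a factor \(O(\log q)\).

Finally, the criterion behind Theorem~\ref{thrm:range} applies to a few alphabets just outside the
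classical range. Linear codes are known to exceed the Gilbert--Varshamov bound over all non-prime fields
with \(q\geq49\) other than \(\FF_{125}\) \cite{bbgs}.

\begin{TT}
We have \(R_q(0.45)>\RGV(0.45,q)\) for \(41\leq q\leq45\).
Moreover, there is a sequence of linear codes over \(\FF_{125}\) with relative distance at least \(1/2\)
and asymptotic rate greater than \(\RGV(1/2,125)\).
\label{thrm:small}
\end{TT}

We do not improve the Gilbert--Varshamov bound for unrestricted binary codes,
and we determine neither \(\eta(\delta)\) nor its constant-weight analogue.

In Section~\ref{sec:transfer}, we derive constant-weight codes from \(q\)-ary codes.
Section~\ref{sec:ensemble} describes an ensemble of codes from function fields,
and Section~\ref{sec:criterion} turns it into a criterion for exceeding the Gilbert--Varshamov bound.
The theorems are proved in Sections~\ref{sec:proofpacking}--\ref{sec:proofsmall}.


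\section{Constant-weight codes from \(q\)-ary codes}
\label{sec:transfer}

We record where a codeword meets a random set of (position, symbol) pairs.
With one pair per position this is the familiar averaging over translates (compare \cite{cxy}),
and with all pairs it is the map of Kautz and Singleton.
We will use it between these extremes, for a code whose length is much larger than \(w\)
and much smaller than \(n\).

\begin{LL}
Let \(1\leq k\leq w\leq n\), and let \(\C\) be a \(Q\)-ary code of length \(N\geq w\) in which
distinct words agree in fewer than \(k\) positions. Then
\[
M(n,w,k)\geq\theta\,|\C|\binom nwQ^{-w}\Big(1-\frac1Q\Big)^{n-w},
\qquad\theta=\prod_{i=0}^{w-1}\Big(1-\frac iN\Big).
\]
If \(n\leq N\), the inequality also holds with \(\theta=1\).
\label{lemma:transfer}
\end{LL}

{\em Proof:}
A uniformly random map \(\iota:\{1,\dotsc,n\}\to\{1,\dotsc,N\}\) is injective on a given \(w\)-set
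with probability \(\theta\). So we can fix a map \(\iota\) that is injective on at least
\(\theta\binom nw\) of the \(w\)-sets, which we call admissible.
If \(n\leq N\), we take \(\iota\) injective.

Choose \(a_1,\dotsc,a_n\in\zfld_Q\) independently and uniformly, and for \(c\in\C\) put
\(B_c=\{j\mid c_{\iota(j)}=a_j\}\).
The set \(B_c\) equals a given \(w\)-set with probability \(Q^{-w}(1-1/Q)^{n-w}\).
Hence, for some choice of the \(a_j\), the number of words \(c\) with \(B_c\) admissible is at least the
stated bound. If two admissible sets \(B_c\) and \(B_{c'}\) share \(k\) points, then \(c\) and \(c'\)
agree in \(k\) distinct positions, and so \(c=c'\).
These sets are therefore distinct and form a partial Steiner system.
\eof

We need good codes of every length over \(\FF_{p^2}\).

\begin{LL}
Let \(p\) be an odd prime, \(Q=p^2\), and \(1\leq k\leq N\).
There is a \(Q\)-ary code of length \(N\) and size at least \(Q^{k-2N/(p-1)}\)
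in which distinct words agree in fewer than \(k\) positions.
\label{lemma:modular}
\end{LL}

{\em Proof:}
We first find a curve over \(\FF_Q\) with at least \(N\) rational points and genus \(g\leq2N/(p-1)\).
If \(N\leq Q+1\), the projective line will do.
Otherwise we use the following known facts about modular curves
(see \cite{ogg} and \cite[Lemma~3.20]{bggp}).
If \(m>1\), \(p\nmid m\), and \(\psi\) is the index of \(\Gamma_0(m)\) in \(\mathrm{SL}_2(\zfld)\),
then \(X_0(m)\) has genus at most \(\psi/12\) and at least \((p-1)\psi/12\) points over \(\FF_{p^2}\).
For \(m=2^j\) we have \(\psi/12=2^{j-3}\), and we choose \(j\) with \(N\leq(p-1)2^{j-3}<2N\).

On this curve, the Goppa code of a divisor of degree \(k-1\) has dimension at least \(k-g\),
and a nonzero word has at most \(k-1\) zeros \cite[Section~2.2]{stichtenoth}.
\eof

Since \(\binom nw\binom wk=\binom nk\binom{n-k}{w-k}\), the two lemmas combine as follows.

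\begin{PP}
Let \(p\) be an odd prime, \(Q=p^2\), \(1\leq k\leq w\leq\min(n,N)\), and \(t=w-k\). Then,
with \(\theta\) as in Lemma~\ref{lemma:transfer},
\begin{equation}
\frac{M(n,w,k)}{\binom nk/\binom wk}\geq
\theta\cdot Q^{-2N/(p-1)}\cdot\binom{n-k}{t}Q^{-t}\Big(1-\frac1Q\Big)^{n-k-t}.
\label{eqn:threefactors}
\end{equation}
\label{prop:threefactors}
\end{PP}

The last factor is a binomial probability, and it has a smooth maximum at \(Q=(n-k)/t\).
Replacing this value by a nearby square of a prime therefore costs only a {\em second-order} term.
This differs from the \(q\)-ary problem, where alphabet restriction has a first-order cost.


\section{An ensemble of codes from function fields}
\label{sec:ensemble}

Let \(Q\geq4\) be a prime power, \(\ell\geq1\), and \(\cR=\FF_Q[T]/(T^\ell)\).
The coefficients of \(1,T,\dotsc,T^{\ell-1}\) in \(x\in\cR\) are called its digits.
Let \(v(x)\in\{0,\dotsc,\ell\}\) be the number of initial digits that vanish.
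For \(x\in\cR^N\), put \(v(x)=\sum_iv(x_i)\).

The next proposition gives a random subspace of \(\cR^N\) which, up to a polynomial factor,
contains no vector more often than a uniformly random subspace does,
and which never contains a nonzero vector with large \(v\).
Averaging over divisor classes is due to Vl\u{a}du\c{t} \cite{vladut} and Xing \cite{xing01}, \cite{xing05},
and higher digits of local expansions were used for nonlinear codes by Xing \cite{xing03}.

\begin{PP}
Let \(F/\FF_Q\) be a function field of genus \(g\) with rational places \(P_1,\dotsc,P_N\),
and let \(G\) be an integer with \(g\leq G<\ell N\).
There is a random \(\FF_Q\)-subspace \(\Lambda\subseteq\cR^N\) of dimension \(G+1-g\) such that,
for every nonzero \(x\in\cR^N\),
\[
\Pr[x\in\Lambda]\leq
\begin{cases}
e^4(\ell N+1)\,Q^{G+1-g-\ell N}&\mbox{if }v(x)\leq G,\\
0&\mbox{if }v(x)>G.
\end{cases}
\]
\label{prop:ensemble}
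\end{PP}

{\em Proof:}
Let \(h_F\) be the class number. In each of the \(h_F\) divisor classes of degree \(G\),
fix a divisor \(D\) whose support avoids the \(P_i\), and fix a subspace \(V_D\) of dimension \(G+1-g\)
in its Riemann--Roch space. A local parameter at \(P_i\) assigns to each \(f\in V_D\) a truncated
expansion \(f_i\in\cR\). Choose \(D\) and units \(u_1,\dotsc,u_N\in\cR^*\) independently and uniformly,
and set
\[
\Lambda=\{(u_1f_1,\dotsc,u_Nf_N)\mid f\in V_D\}.
\]
For \(f\neq0\), the divisor \(E=D+(f)\) is effective of degree \(G\). So \(\sum_iv(f_i)\leq G<\ell N\).
This gives the dimension of \(\Lambda\) and the case \(v(x)>G\).

Now let \(j=G-v(x)\geq0\), and let \(b\) be the number of nonzero components of \(x\).
The orbit of \(x\) under \((\cR^*)^N\) consists of the vectors with the same values \(v(x_i)\),
and has size \(Q^{\ell N-v(x)}(1-1/Q)^b\).
If \((f_1,\dotsc,f_N)\) lies in this orbit, then \(E-\sum_iv(x_i)P_i\) is an effective divisor of
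degree \(j\) which avoids the \(b\) places with \(x_i\neq0\).
Let \(B_j\) be the number of such divisors. Each \(E\) arises from at most \(Q-1\) pairs \((D,f)\). Hence
\begin{equation}
\Pr[x\in\Lambda]\leq\frac{(Q-1)B_j}{h_F\,Q^{\ell N-v(x)}(1-1/Q)^b}.
\label{eqn:orbit}
\end{equation}

By the Euler product for the zeta function of \(F\), for \(0<s<1/Q\),
\[
B_js^j\leq\frac{(1-s)^bL(s)}{(1-s)(1-Qs)},\qquad L(s)=\prod_{i=1}^{2g}(1-\alpha_is).
\]
Here \(|\alpha_i|=\sqrt Q\) and \(L(1/Q)=h_FQ^{-g}\) \cite[Chapter~5]{stichtenoth}.
Take \(s=(1-\ve)/Q\) with \(\ve=1/(\ell N+1)\). Then \(s^{-j}\leq eQ^j\). Since \(Q\geq4\), we also have
\[
1-s\leq(1+\ve)(1-1/Q),\qquad|1-\alpha_is|\leq(1+\ve)\,|1-\alpha_i/Q| .
\]
As \(b+2g\leq3\ell N\), it follows that
\[
B_j\leq e^4(\ell N+1)\,\frac Q{Q-1}\,h_F\,Q^{j-g}(1-1/Q)^b .
\]
Substituting this into (\ref{eqn:orbit}) finishes the proof.
\eof


\section{A criterion for exceeding the Gilbert--Varshamov bound}
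\label{sec:criterion}

In the constructions of Goppa and Lenstra, the product formula excludes {\em all} close pairs of codewords.
Since the ensemble above already attains the Gilbert--Varshamov bound,
it is enough for us to exclude the {\em typical} close pairs. The others can be removed by expurgation.
We write \(H\) for entropy and \(D(\cdot\|\cdot)\) for relative entropy,
and we use the standard estimates for types \cite[Chapter~2]{ck}.

Let \(\cY=\zfld_q^m\). A pair \((Y,Y')\) of random elements of \(\cY\) is called a {\em Gibbs pair} if
\[
\Pr[Y=y,\;Y'=y']=a(y)\,a(y')\,z^{\dH(y,y')}
\]
for a positive function \(a\) and some \(0<z<1\). We put
\[
\Delta=\xpct\,\dH(Y,Y'),\qquad I=H(Y')-H(Y'\mid Y).
\]
In our applications, \(I\) is the Gilbert--Varshamov rate per block at distance \(\Delta\) per block.

A {\em labeling} is a family \((\mu_y)_{y\in\cY}\) of probability distributions on \(\cR\)
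with pairwise disjoint supports. Given \((Y,Y')\), draw \(X\) from \(\mu_Y\) and \(X'\) from \(\mu_{Y'}\)
independently, and define
\begin{equation}
\Phi=H(Y'\mid Y)+H(X\mid Y)-\big(\ell-\xpct\,v(X-X')\big)\log Q .
\label{eqn:Phi}
\end{equation}

\begin{PP}
Suppose that a Gibbs pair and a labeling satisfy
\begin{equation}
\Phi>\frac{\log Q}{A(Q)} .
\label{eqn:criterion}
\end{equation}
Then there is \(\gamma>0\) such that, for infinitely many \(N\), there is a code in \(\cY^N=\zfld_q^{mN}\)
with at least \(e^{(I+\gamma)N}\) words and minimum distance at least \((\Delta+\gamma)N\).
In each of its words, every block \(y\in\cY\) occurs \(N\Pr[Y=y]+O(1)\) times.
\label{prop:criterion}
\end{PP}

{\em Proof:}
Let \(\mu\) be the law of \(X\), with support \(\Sigma\subseteq\cR\), and let \(\pi\) be the law of
\((X,X')\). Let \(\phi:\Sigma\to\cY\) send the support of \(\mu_y\) to \(y\).
On \(\Sigma^2\), we abbreviate \(d=\dH(\phi(x),\phi(x'))\) and \(v=v(x-x')\), and we put
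\(\bar v=\xpct_\pi v\).

First, we choose the parameters. Let
\[
r(\kappa)=H(\mu)+\big(\kappa-\ell-1/A(Q)\big)\log Q .
\]
Since \(H(\mu)=H(Y)+H(X\mid Y)\), the assumption (\ref{eqn:criterion}) says that \(r(\bar v)>I\).
Choose \(\kappa<\bar v\) slightly larger than the solution of \(r(\kappa)=I\), so that
\[
\ve=r(\kappa)-I\quad\mbox{satisfies}\quad0<3\ve\leq2(\bar v-\kappa)^2/\ell^2 .
\]
From \(H(\mu)\leq\ell\log Q\) and \(I\geq0\), we get \(1/A(Q)<\kappa<\ell\).
Put \(\Delta'=\Delta+\ve/\log(1/z)\).

Next, we bound the entropy of the close pairs that the product formula permits.
By the Gibbs property, there is a function \(b\) on \(\Sigma\) with
\[
\log\frac{\pi(x,x')}{\mu(x)\mu(x')}=b(x)+b(x')+d\log z ,
\]
and the mean of this expression under \(\pi\) is \(I\).
So every distribution \(\sigma\) on \(\Sigma^2\) with both marginals \(\mu\) satisfies
\[
2H(\mu)-H(\sigma)=D(\sigma\|\pi)+I+(\Delta-\xpct_\sigma d)\log(1/z).
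\]
If \(\xpct_\sigma v\leq\kappa\), the total variation distance between \(\sigma\) and \(\pi\) is at least
\((\bar v-\kappa)/\ell\), and Pinsker's inequality gives \(D(\sigma\|\pi)\geq3\ve\). Therefore
\begin{equation}
\xpct_\sigma d\leq\Delta'\ \mbox{ and }\ \xpct_\sigma v\leq\kappa
\quad\Longrightarrow\quad H(\sigma)\leq2H(\mu)-I-2\ve .
\label{eqn:entropy}
\end{equation}

Let \(\cT\subseteq\Sigma^N\) be a type class whose type is within \(O(1/N)\) of \(\mu\),
so that \(|\cT|=e^{NH(\mu)+o(N)}\).
Call two distinct elements of \(\cT\) {\em close} if their images under \(\phi\) are at distance at most
\(\Delta'N\). There are polynomially many joint types, and a joint type \(\sigma\) is realized by at most
\(e^{NH(\sigma)}\) pairs. By (\ref{eqn:entropy}), compactness, and the continuity of entropy,
the number of close pairs with \(v(x-x')\leq\kappa N\) is at most
\[
e^{N(2H(\mu)-I-2\ve)+o(N)} .
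\]

Finally, take function fields with \(N\to\infty\) rational places and \(N/g\to A(Q)\),
and apply Proposition~\ref{prop:ensemble} with \(G=\lfloor\kappa N\rfloor\).
The density of \(\Lambda\) is
\[
\rho=Q^{G+1-g-\ell N}=e^{N(I+\ve-H(\mu))+o(N)} .
\]
As in \cite{lenstra} and \cite{zl}, we translate \(\Lambda\) by an independent uniform vector
\(\tau\in\cR^N\). The expected size of \(\cT\cap(\tau+\Lambda)\) is \(\rho|\cT|=e^{N(I+\ve)+o(N)}\).
Two distinct points \(x,x'\) both lie in \(\tau+\Lambda\) with probability \(\rho\Pr[x-x'\in\Lambda]\).
Hence the expected number of close pairs in this set is at most
\[
e^4(\ell N+1)\,\rho^2e^{N(2H(\mu)-I-2\ve)+o(N)}=e^{NI+o(N)} .
\]
Delete one point from each close pair. For some \(\Lambda\) and \(\tau\), at least \(e^{N(I+\ve)+o(N)}\)
points remain. Their images under \(\phi\) have mutual distances greater than \(\Delta'N\).
This proves the proposition with \(\gamma=\min(\ve/2,\Delta'-\Delta)\).
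\eof

There is also a linear version.

\begin{PP}
Suppose that {\em (\ref{eqn:criterion})} holds, where \(\cY=\FF_Q\), the function \(a\) is constant,
and \(\mu_y\) is uniform on \(y+T\cR\). Then there are linear codes with the size and minimum distance
stated in Proposition~\ref{prop:criterion}.
\label{prop:linear}
\end{PP}

{\em Proof:}
We keep the above notation. Now \(\mu\) is uniform on \(\cR\), and \(|\Lambda|=e^{N(I+\ve)+o(N)}\).
Apply (\ref{eqn:entropy}) to the law of \((U,U+W)\), where \(U\) is uniform and \(W\) is independent of \(U\)
with an arbitrary law. It shows that at most \(Q^{\ell N}e^{-N(I+2\ve)+o(N)}\) vectors \(x\in\cR^N\) have
\(v(x)\leq\kappa N\) and reduction modulo \(T\) of weight at most \(\Delta'N\).
By Proposition~\ref{prop:ensemble}, the expected number of nonzero \(x\in\Lambda\) with such a reduction
is at most \(e^{-\ve N+o(N)}\). So for large \(N\) some \(\Lambda\) has none,
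and its reduction modulo \(T\) is the required code.
\eof


\section{Proofs of Theorem~\ref{thrm:packing} and Theorem~\ref{thrm:rate}}
\label{sec:proofpacking}

{\em Proof of Theorem~\ref{thrm:packing}:}
We apply Proposition~\ref{prop:threefactors}. Put
\[
t=w-k,\qquad x=\frac{n-k}t,\qquad\lambda=\omega^{1/4}\sqrt{\log(1/\omega)},\qquad N=\lceil w/\lambda\rceil .
\]
Then \(x\geq n/w=1/\omega\), and \(2w\leq N\leq2w/\lambda\) if \(\omega_0\) is small.
By Ingham's theorem \cite{ingham}, the interval \([y,y+y^{3/4}]\) contains a prime for all large \(y\).
Taking \(y=\sqrt x\), we find an odd prime \(p\) such that \(Q=p^2\) satisfies
\begin{equation}
1\leq Q/x\leq1+3x^{-1/8}.
\label{eqn:Qx}
\end{equation}
We estimate the three factors in (\ref{eqn:threefactors}).

Since \(\log(1-u)\geq-2u\) for \(0\leq u\leq1/2\), the first factor satisfies
\[
-\log\theta\leq w^2/N\leq\lambda w .
\]
For the second factor, we use \(Q\geq1/\omega\) and the fact that \((\log Q)/\sqrt Q\) decreases for large \(Q\):
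\[
\frac{2N}{p-1}\log Q\leq\frac{8w}\lambda\cdot\frac{\log Q}{\sqrt Q}
\leq\frac{8w}\lambda\sqrt\omega\,\log\frac1\omega=8\lambda w .
\]
For the third factor, put \(\nu=n-k\).
The inequality \(\binom\nu t\geq(8t)^{-1/2}e^{\nu h(t/\nu)}\) \cite[Chapter~10, Lemma~7]{ms}
shows that this factor is at least \((8t)^{-1/2}e^{-\nu D}\), where \(D\) is the relative entropy of the
Bernoulli law with mean \(1/x\) with respect to that with mean \(1/Q\).
From \(\log u\leq u-1\) and (\ref{eqn:Qx}), we get
\[
\nu D\leq\nu\,\frac{(1/x-1/Q)^2}{Q^{-1}(1-Q^{-1})}\leq\frac{2\nu}Q\Big(\frac Qx-1\Big)^2
\leq18\,t\,x^{-1/4}\leq18\,w\,\omega^{1/4}\leq\lambda w ,
\]
again for small \(\omega_0\).
The product of the three factors is thus at least \((8w)^{-1/2}e^{-10\lambda w}\).
\eof

{\em Proof of Theorem~\ref{thrm:rate}:}
Let \(n\) be large, \(w=\lfloor\omega n\rfloor\), and \(k=w+1-\lceil\delta\omega n\rceil\). Then
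\[
A(n,2\delta\omega n,w)=M(n,w,k),\qquad
\frac1n\log\bigg[\binom nk\Big/\binom wk\bigg]\to\SJ(\omega,\delta).
\]
So the upper bound on \(\SJ-S\) follows from Theorem~\ref{thrm:packing}.

For the lower bound, we combine the two bounds of Johnson \cite{johnson}.
Let \(t=w-k\) and \(k'=\lfloor t^2/n\rfloor\). As \(\delta^2\omega<1-\delta\), we have \(1\leq k'\leq k\).
Put \(j=k-k'\), \(n'=n-j\), and \(w'=w-j\). Counting the blocks through each \(j\)-set gives
\[
M(n,w,k)\binom wj\leq\binom njM',\qquad M'=M(n',w',k').
\]
The Cauchy--Schwarz inequality, applied to the numbers of blocks through the \(n'\) points, gives
\((M'w')^2/n'\leq M'w'+M'^2(k'-1)\). Since \(w'^2/n'\geq t^2/n\geq k'\), we obtain \(M'\leq w'\leq w\).
Each factor in \(\binom nk/\binom wk=\prod_{i<k}\frac{n-i}{w-i}\) is at least \(n/w\), and so
\[
M(n,w,k)\leq w\,(w/n)^{k'}\binom nk\Big/\binom wk .
\]
As \(k'/n\to\delta^2\omega^2\), this is the required bound.
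The expansion of \(S\) follows from \(h(u)=u\log(e/u)+O(u^2)\).
\eof


\section{Proof of Theorem~\ref{thrm:range}}
\label{sec:proofrange}

Throughout this section, \(\omega\) is sufficiently small, independently of \(\delta\).
We divide the interval into three parts.


\subsection{Small distances}

Assume that \(\exp(-\omega^{-1/4}/20)\leq\delta\leq1/800\).
We apply Proposition~\ref{prop:criterion} with \(q=2\).
The idea is to let one rational place serve a long block of bits, most often an empty one,
and to list the positions of the ones in successive digits.

First, we choose a power \(Q\) of \(4\) with
\begin{equation}
\frac1{400\,\delta^2\omega}<Q\leq\frac1{100\,\delta^2\omega},
\label{eqn:choiceQ}
\end{equation}
and we write \(L=\log Q\). Then
\begin{equation}
L\leq\omega^{-1/4}/10+\log(1/\omega)\leq\omega^{-1/4}/9 .
\label{eqn:L}
\end{equation}
Put \(m=\lfloor1/(\omega L)\rfloor\), \(\lambda=m\omega\), and \(\ell=m+1\). We have
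\[
\frac1{2L}\leq\lambda\leq\frac1L,\qquad m\leq\frac1\omega\leq\frac Q2 .
\]

Next, let \(Y,Y'\in\{0,1\}^m\) have independent coordinate pairs \((Y_i,Y_i')\) with probabilities
\[
p_{11}=(1-\delta)\omega,\qquad p_{10}=p_{01}=\delta\omega,\qquad p_{00}=1-\omega-\delta\omega .
\]
This is a Gibbs pair with \(z=p_{01}/\sqrt{p_{00}p_{11}}\), because
\(p_{00}p_{11}-p_{01}^2=\omega(1-\delta-\omega)>0\).
It has \(\Delta=2\delta\omega m\) and \(I=m\,\SGV(\omega,\delta)\). Since \(h(u)\geq u\log(1/u)\),
\begin{equation}
H(Y'\mid Y)=m\Big[\omega h(\delta)+(1-\omega)\,h\Big(\frac{\delta\omega}{1-\omega}\Big)\Big]
\geq\lambda\delta\log\frac{1-\omega}{\delta^2\omega}.
\label{eqn:noise}
\end{equation}

Finally, we define the labeling. Fix a set \(B=\{\beta_1,\dotsc,\beta_m\}\) of \(m\) elements of \(\FF_Q\).
If \(y\) has its ones at \(i_1<\dotsb<i_r\), where \(0\leq r\leq m\), let \(\mu_y\) be uniform on the elements
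of \(\cR\) whose first \(r\) digits are \(\beta_{i_1},\dotsc,\beta_{i_r}\) and whose next digit is not in \(B\).
These sets are pairwise disjoint and have size \((1-m/Q)Q^{\ell-r}\). Hence
\begin{equation}
H(X\mid Y)=(\ell-\lambda)L+\log(1-m/Q).
\label{eqn:cell}
\end{equation}
Each index \(i\) such that \(Y_i=Y_i'=1\) and \(Y_j=Y_j'\) for all \(j<i\)
contributes one common initial digit to \(X\) and \(X'\). Therefore
\begin{equation}
\xpct\,v(X-X')\geq\sum_{i=1}^m(1-\delta)\,\omega\,(1-2\delta\omega)^{i-1}
\geq\lambda(1-\delta)-\lambda^2\delta .
\label{eqn:prefix}
\end{equation}

By (\ref{eqn:choiceQ}), we have
\(-\log(1-m/Q)\leq2m/Q\leq800\,\lambda\delta^2\leq\lambda\delta\).
Substituting (\ref{eqn:noise})--(\ref{eqn:prefix}) into (\ref{eqn:Phi}), we obtain
\[
\Phi\geq\lambda\delta\Big[\log\frac{1-\omega}{\delta^2\omega Q}-\lambda L-1\Big]
\geq\lambda\delta\,\big[\log(100(1-\omega))-2\big]\geq2\lambda\delta\geq\frac\delta L .
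\]
On the other hand, (\ref{eqn:choiceQ}) and (\ref{eqn:L}) give
\[
\frac{\log Q}{A(Q)}=\frac L{\sqrt Q-1}\leq\frac{2L}{\sqrt Q}<40\,\delta\sqrt\omega\,L
\leq\frac{40}{81}\cdot\frac\delta L .
\]
Thus (\ref{eqn:criterion}) holds. For infinitely many lengths \(n=mN\), we get binary codes of rate at least
\(\SGV(\omega,\delta)+\gamma/m\), with weights \(\omega n+O(1)\) and minimum distance at least
\(2\delta\omega n+\gamma N\). Changing \(O(1)\) bits in each word makes all weights equal to
\(\lfloor\omega n\rfloor\) and leaves the distance above \(2\delta\omega n\).
Hence \(S(\omega,\delta)>\SGV(\omega,\delta)\).


\subsection{Intermediate distances}

Let \(\alpha=1-\delta\) and \(f(u)=u\,h(\delta\omega/u)\).
The second form of (\ref{eqn:johnson}) gives \(\SJ=h(\omega)-f(1-\alpha\omega)\), while
\(\SGV=h(\omega)-\omega h(\delta)-f(1-\omega)\). For \(u\geq1-\omega\), we have
\(f'(u)=\log\frac u{u-\delta\omega}\leq2\omega\). Therefore, for all \(0<\delta<1-\omega\),
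\begin{equation}
\SJ(\omega,\delta)-\SGV(\omega,\delta)\geq\omega h(\delta)-2\omega^2 .
\label{eqn:JGV}
\end{equation}
If \(1/800\leq\delta\leq29/30\), then (\ref{eqn:JGV}) and Theorem~\ref{thrm:rate} yield
\[
S-\SGV\geq\omega\Big[h(1/800)-2\omega-10\,\omega^{1/4}\sqrt{\log(1/\omega)}\Big]>0 .
\]


\subsection{Large distances}

For \(8\sqrt\omega\leq\alpha\leq1/30\), the bound of Ericson and Zinoviev suffices.
Let \(Q\) be the largest power of \(4\) not exceeding \(1/\omega\). By (\ref{eqn:EZ}),
\[
S\geq\omega\Big[\alpha\log\frac1{4\omega}-3\sqrt\omega\,\log\frac1\omega\Big].
\]
From \(u\log(1/u)\leq h(u)\leq u\log(e/u)\), we get \(\SJ\leq\alpha\omega\log(e/\omega)\).
Together with (\ref{eqn:JGV}), this gives
\[
\frac{S-\SGV}\omega\geq\alpha\log\frac1{4e\alpha}-3\sqrt\omega\,\log\frac1\omega-2\omega .
\]
The first term increases on our range, because \(1/30<1/(4e^2)\).
At \(\alpha=8\sqrt\omega\) it equals \(4\sqrt\omega\log(1/\omega)-O(\sqrt\omega)\).
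So the right-hand side is positive, and Theorem~\ref{thrm:range} is proved.
\eof


\section{Proof of Theorem~\ref{thrm:eta}}
\label{sec:proofeta}

Let \(\Gamma=1-\delta-R_q(\delta)\). Along a sequence \(n\to\infty\), there are \(q\)-ary codes of size
\(q^{(1-\delta-\Gamma)n+o(n)}\) and minimum distance at least \(d=\lceil\delta n\rceil\). Put
\[
w=\big\lfloor\tfrac45\min(\delta,1-\delta)\,n\big\rfloor,\qquad t=\lceil\xi w\rceil,\qquad k=w-t+1 .
\]
For large \(n\), we have \(k-1\leq n-d\), and also \(w+t\leq d\) because \(\xi\leq1/5\).
Shorten the code in \(n-d-k+1\) positions, keeping a most frequent pattern.
The resulting code has length \(d+k-1\geq2w\) and at least \(q^{k-\Gamma n+o(n)}\) words,
any two of which agree in fewer than \(k\) positions.
Lemma~\ref{lemma:transfer}, with \(2w\) points and \(\theta=1\), gives
\[
A(2w,2t,w)\geq q^{k-\Gamma n+o(n)}\binom{2w}wq^{-w}(1-1/q)^w .
\]
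These binary codes have relative distance at least \(\xi\).
By assumption, the left-hand side is at most \(2^{2w}e^{-2wh(\xi)+o(n)}\).
Taking logarithms and letting \(n\to\infty\), we find
\[
\Gamma\log q\geq\frac85\min(\delta,1-\delta)\Big[h(\xi)-\frac\xi2\log q+\frac12\log\Big(1-\frac1q\Big)\Big].
\]
With \(u=q^{-1/2}\leq1/4\), the expression in brackets is
\[
\log(1+u)+\tfrac12\log(1-u^2)\geq u-\tfrac12u^2-\tfrac8{15}u^2\geq0.74\,u .
\]
Since \(\frac85\cdot0.74>1\), the theorem follows.
\eof


\section{Proof of Theorem~\ref{thrm:small}}
\label{sec:proofsmall}

We take \(m=1\). Let \(Y\) be uniform on the alphabet. Let \(Y'=Y\) with probability \(1-\delta\),
and otherwise let \(Y'\) be uniform among the other symbols. This is a Gibbs pair with
\[
\Delta=\delta,\qquad H(Y'\mid Y)=h(\delta)+\delta\log(q-1),\qquad I=\RGV(\delta,q)\log q .
\]
It is enough to verify (\ref{eqn:criterion}) in the limit \(\ell\to\infty\),
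and the values of \(\xpct\,v\) and \(\Phi\) below refer to this limit.
Two independent uniform points of a coset of \(T^j\cR\) then have \(\xpct\,v(X-X')=j+1/(Q-1)\).

If \(q\leq Q\), we can take the \(\mu_y\) uniform on \(q\) distinct cosets of \(T\cR\). This gives
\begin{equation}
\Phi=h(\delta)+\delta\log\frac{q-1}Q+(1-\delta)\frac{\log Q}{Q-1}.
\label{eqn:simple}
\end{equation}
For \(q=Q=125\) and \(\delta=1/2\), we get \(\Phi>0.7085\).
Zink's bound \(A(p^3)\geq2(p^2-1)/(p+2)\) \cite{zink} gives
\((\log125)/A(125)\leq\frac7{48}\log125<0.7042\). So Proposition~\ref{prop:linear} applies.

For the remaining cases, let \(Q=49\), \(L=\log49\), and \(\delta=0.45\).
The right-hand side of (\ref{eqn:criterion}) is \(L/6<0.6487\).
If \(42\leq q\leq45\), then (\ref{eqn:simple}) gives \(\Phi>0.6525\), as required.

For \(q=41\), we use all \(50\) points of the projective line, as in the codes of Elkies \cite{elkies},
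and we give ten of them to a single symbol. Let the alphabet be \(B\cup\{*\}\), where \(B\subset\FF_{49}\)
and \(|B|=40\). For \(b\in B\), let \(\mu_b\) be uniform on \(bT+T^2\cR\).
Let \(\mu_*\) spread mass \(1/10\) uniformly over each of the nine cosets \(bT+T^2\cR\) with \(b\notin B\),
and mass \(1/10\) uniformly over \(\cR^*\). Then
\[
H(X\mid Y)-\ell L=\frac{-81.8L+\log10-0.1\log(49/48)}{41}.
\]
Given \(Y=Y'=*\), both points lie in \(T\cR\) with probability \(0.81\),
and in the same one of the nine cosets with probability \(0.09\).
Given \(Y\neq Y'\), we have \(v(X-X')=1\) unless one of the points is a unit,
which happens with probability \(0.2/41\). Hence
\[
\xpct\,v(X-X')\geq\frac{0.55}{41}\Big[40\cdot\frac{97}{48}+0.81+0.09\cdot\frac{49}{48}\Big]
+0.45\Big(1-\frac{0.2}{41}\Big)>1.54425 .
\]
Since \(H(Y'\mid Y)>2.34813\), we conclude that
\[
\Phi>2.34813+0.05611-(1.99513-1.54425)L>0.6494>L/6 .
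\]
Proposition~\ref{prop:criterion} now completes the proof.
\eof


\end{document}
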